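# The Worst-Case Convergence Rate of the Dual Active Set Algorithm on Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual active set algorithm of Hager and Hearn solves one or more linear systems in every iteration. We show that in the worst case its rate on quadratic networks is nevertheless that of steepest ascent. Let κ be the condition number defined by the norm of the incidence matrix and the global quadratic growth of the dual function. For all large κ and all τ ≤ 1/8, we construct a network on which the algorithm, started at zero, needs Ω(κ log(1/τ)) iterations to reduce the dual gap by the factor τ. The network has unit quadratic costs, and every node but one has degree at most eight. The bound applies to the proximal form of the algorithm, without the optional line search, for every schedule of regularization parameters below a threshold of order 1/(κ log⁴κ). A matching upper bound holds if the proximal center is moved in every iteration, or if the parameters are also small relative to τ/κ. On a modified network, the recommended conjugate gradient start still leaves Ω(κ/log³κ) iterations for a fixed accuracy.

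**Keywords:** dual active set algorithm, quadratic networks, lower bounds, quadratic growth, proximal point method

## 1. Introduction

This paper concerns the quadratic network problem

$$\text{minimize } \tfrac12\|x\|^2+c^Tx \ \text{ subject to } Ax=b,\ l\le x\le u. \tag{1}$$

Here $A$ is a node-arc incidence matrix from which the row of one node, the *root*, has been removed. The dual function is

$$L(\lambda)=\min\{\tfrac12\|x\|^2+c^Tx+\lambda^T(Ax-b):\ l\le x\le u\}.$$

Suppose that $L$ has a maximizer $\lambda^*$ and that the gap satisfies

$$\Delta(\lambda):=L(\lambda^*)-L(\lambda)\ \ge\ \alpha\|\lambda-\lambda^*\|^2\quad\text{for every }\lambda. \tag{2}$$

Given $\beta\ge\|A\|^2$, we call $\kappa=\beta/\alpha$ the condition number. Steepest ascent reduces the gap by a factor $\tau$ in $O(\kappa\log(1/\tau))$ iterations. A restarted accelerated gradient method needs $O(\sqrt\kappa\log(1/\tau))$ (see [12]).

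Hager and Hearn [7] maximize $L$ by the dual active set algorithm, embedded in the proximal point method. They prove that each proximal subproblem is solved in finitely many iterations. They also note that, under a local form of (2), the proximal iterates converge superlinearly as the regularization tends to zero. Their experiments show a large advantage over conjugate gradients on ill-conditioned networks. This suggests that the finite termination theorem might be strengthened to an iteration bound with a mild dependence on $\kappa$.

We show that it cannot. For regularization parameters below a threshold of order $1/(\kappa\log^4\kappa)$, the algorithm can need $\Omega(\kappa\log(1/\tau))$ iterations, even with unit quadratic costs and bounded degrees away from the root. Thus the exact linear solves improve the guarantee of steepest ascent by at most a constant factor. The result concerns the iteration as stated in [7]. It does not cover the optional closing line search of [7] or the line search versions in [6] and [8].

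We know of no published lower bound on the rate of this algorithm. For the primal-dual active set method on obstacle problems, Papadopoulos and Hintermüller [13] show that constraints are released one mesh layer at a time. The iteration counts they observe grow like the square root of the condition number. Exponential lower bounds are known for Wolfe's method ([2], [3]) and for the Lawson–Hanson method [3]. Those methods insert one index per major iteration, whereas the dual active set algorithm resets the status of every arc. Fujishige, Kitahara, and Végh [5] prove that a related method is strongly polynomial for network flow feasibility, where there are no arc costs. Problem (1) itself can be solved in strongly polynomial time [14].

Our network contains two "legs" attached to a node that is pushed by a constant force. In each iteration, one leg stops the node after a short step and is broken by doing so, while the other leg is repaired. The legs use the folding inequalities found in the examples of Klee and Minty [11] and Zadeh [15] and in the approximation of Ben-Tal and Nemirovski [1]. Signs are removed by the doubling device of [9]. To avoid losing logarithmic factors, we widen each leg until its electrical resistance is bounded, an idea familiar from [4].

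Section 2 recalls the algorithm, proves the upper bound, and states the lower bound. Section 3 constructs the network, Section 4 follows the iterates, and Section 5 verifies (2). Section 6 treats null space steps, quick steps, and conjugate gradient starts.

## 2. The dual active set algorithm

Put $r(\lambda)=-c-A^T\lambda$. For an arc $a$ from node $i$ to node $j$, we call $r_a=\lambda_i-\lambda_j-c_a$ its *tension*. The minimizing flow $x_a(\lambda)$ is the projection of $r_a$ onto $[l_a,u_a]$. It is convenient to minimize $F=-L$, which is given by

$$F(\lambda)=b^T\lambda+\sum_a\psi_a(r_a),\qquad \psi_a(r)=\max\{rx-\tfrac12x^2:\ l_a\le x\le u_a\}.$$

For a parameter $\varepsilon>0$ and a center $\Lambda$, let $G(\lambda)=F(\lambda)+\varepsilon\|\lambda-\Lambda\|^2$. Given a flow $z$ and a set $N$ of *free* arcs, define

$$Q_N(\lambda)=b^T\lambda+\sum_{a\in N}\tfrac12r_a^2+\sum_{a\notin N}\left(z_ar_a-\tfrac12z_a^2\right)+\varepsilon\|\lambda-\Lambda\|^2 .$$

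In this notation, the regularized iteration of [7, Section 3] is the following.

**Dual active set iteration:**

Given $\lambda_k$, set $\nu=\lambda_k$, $z=x(\lambda_k)$, and $N=\{a: l_a<z_a<u_a\}$.

*Subiteration:* Compute the minimizer $\mu$ of $Q_N$. Move $\nu$ along the segment toward $\mu$ for as long as $x_a(\nu)=z_a$ for all $a\notin N$. If $\mu$ is reached, set $\lambda_{k+1}=\mu$. Otherwise, add to $N$ every arc with $r_a(\nu)=z_a$, and repeat.

A *run* is a sequence of iterations with parameters $(\varepsilon_k,\Lambda_k)$, where $\Lambda_0=\lambda_0$. For $k\ge1$, either the previous parameters are kept, or $\Lambda_k=\lambda_k$ and $\varepsilon_k>0$ is chosen anew. Runs include the proximal point method with any rule for ending a subproblem. They also include the variant in [7, Section 6] that takes $\Lambda_k=\lambda_k$ for every $k$.

The next lemma rests on the fact that the gradient of the model keeps its direction during an iteration, as in Katzenelson's method [10].

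LEMMA 1. *Every iteration satisfies* $G(\lambda_{k+1})\le G(\lambda_k)-\|\nabla G(\lambda_k)\|^2/(2\beta+4\varepsilon)$.

*Proof.* Let $g=\nabla G(\lambda_k)$. Initially, $Q_N$ and $G$ have the same value and gradient at $\nu$. Freeing an arc changes neither $Q_N(\nu)$ nor $\nabla Q_N(\nu)$. Hence $\nabla Q_N(\nu)=\theta g$ throughout, where $\theta$ decreases from 1 to 0.

The Hessian of $Q_N$ has norm at most $\beta+2\varepsilon$. A segment on which $\theta$ falls to $\theta'$ therefore lowers $Q_N$ by at least $(\theta^2-\theta'^2)\|g\|^2/(2\beta+4\varepsilon)$. These decreases telescope. At the final point $G\le Q_N$, since $\psi_a(r)\le r^2/2$ and $x_a=z_a$ for $a\notin N$. □

THEOREM 1. *If (2) holds and $\varepsilon_k\le\bar\varepsilon\le\beta/2$ for all $k$, then every run satisfies*

$$\Delta(\lambda_k)\le\left[\left(1-\frac1{4\kappa}\right)^k+\frac{2\bar\varepsilon}{\alpha}\right]\Delta(\lambda_0).$$

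*If $\Lambda_k=\lambda_k$ for all $k$, then the term $2\bar\varepsilon/\alpha$ can be omitted.*

*Proof.* Let $G_k$ be the regularized function in iteration $k$, and put $\Gamma_k=G_k(\lambda_k)-F(\lambda^*)$. Since $G_{k+1}(\lambda_{k+1})\le G_k(\lambda_{k+1})$, Lemma 1 gives

$$\Delta(\lambda_k)\le\Gamma_k\le\Gamma_0=\Delta(\lambda_0). \tag{3}$$

By Lemma 1 and convexity, $G_k(\lambda_{k+1})\le G_k(\lambda)+\beta\|\lambda-\lambda_k\|^2$ for every $\lambda$. Choose $\lambda=\lambda_k+(\lambda^*-\lambda_k)/(2\kappa)$. Applying (2) and (3) at $\lambda_k$ and at $\Lambda_k$, we obtain

$$\Gamma_{k+1}\le\left(1-\frac1{4\kappa}\right)\Gamma_k+\frac{\bar\varepsilon}{2\kappa\alpha}\Delta(\lambda_0).$$

This proves the first claim. The second follows from Lemma 1 and the inequality $\|\nabla F\|^2\ge\alpha\Delta$, which is a consequence of (2) and convexity. □

Our main result shows that the dependence on $\kappa$ in Theorem 1 cannot be improved.

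THEOREM 2. *There is an absolute constant $C$ with the following property. For every $\kappa\ge C$ and every integer $K\ge1$, there is a feasible problem (1) with $O((1+K/\kappa)\log^3\kappa)$ nodes such that:*

(i) *Each node other than the root meets at most eight arcs, so that $\|A\|^2\le16$.*

(ii) *Condition (2) holds with $\alpha=16/\kappa$.*

(iii) *Every run with $\lambda_0=0$ and all $\varepsilon_k\le1/(C\kappa\log^4\kappa)$ satisfies*

$$\Delta(\lambda_k)\ge\tfrac14\exp(-Ck/\kappa)\,\Delta(\lambda_0)>0\quad\text{for }0\le k\le K.$$

The theorem also determines, up to logarithms, the cost of one proximal subproblem in terms of $\varepsilon$.

COROLLARY. *Fix a small $\varepsilon$ and the center $\Lambda=\lambda_0=0$. Over networks satisfying (i), the worst-case number of iterations needed to reduce $G-\min G$ by a factor of eight is $O(1/\varepsilon)$ and $\Omega(1/(\varepsilon\log^4(1/\varepsilon)))$.*

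*Proof.* The upper bound follows from Lemma 1 and the strong convexity of $G$. For the lower bound, use Theorem 2 with $\kappa=1/(C\varepsilon\log^4(1/\varepsilon))$ and $K\ge\kappa$. We have $G(0)-\min G\le\Delta(0)$, while

$$G(\lambda_k)-\min G\ \ge\ G(\lambda_k)-G(\lambda^*)\ \ge\ \Delta(\lambda_k)-(\varepsilon/\alpha)\Delta(0).$$

Since $\varepsilon/\alpha\le1/16$, the right side exceeds $\Delta(0)/8$ for $k\le\kappa/(4C)$. □

## 3. Construction of the network

*Variables and bundles*

We describe the network in a reduced form. A *variable* $v$ has a coefficient $b_v$ and a multiplicity $\rho_v$, which is a power of two. A *bundle* $a$ has a capacity $u_a$ and a tension

$$r_a=\sigma v+\sigma'v'-c_a\quad\text{or}\quad r_a=\sigma v-c_a,\qquad \sigma,\sigma'\in\{+1,-1\}.$$

Its weight $w_a$ is the largest multiplicity of its variables.

In the actual network, $v$ is represented by nodes $(v,\pm,i)$, with $i$ taken modulo $\rho_v$. The corresponding components of $b$ are $\pm b_v/\rho_v$. For $i=1,\dots,w_a$, bundle $a$ contributes two arcs: one from $(v,\sigma,i)$ to $(v',-\sigma',i)$, and one from $(v',\sigma',i)$ to $(v,-\sigma,i)$. Both have linear cost $c_a$ and bounds $0$ and $u_a$. If $v'$ is absent, the root takes its place. Each copy of $v$ meets $w_a/\rho_v$ arcs of the bundle.

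Call $\lambda$ *symmetric* if its component at $(v,\pm,i)$ is $\pm v$. Then every arc of a bundle has tension $r_a$, and

$$\tfrac12F=\sum_vb_vv+\sum_aw_a\psi_a(r_a),\qquad \tfrac12\|\lambda\|^2=\sum_v\rho_vv^2 .$$

If $\lambda_k$ and $\Lambda$ are symmetric and $N$ is a union of bundles, then $\nabla Q_N$ maps symmetric vectors to symmetric vectors. Hence the minimizer of $Q_N$ is symmetric, and the arcs of a bundle are freed together. We may therefore follow the algorithm in the reduced form. The *flow* of a free bundle means $w_ar_a$.

*Stages and links*

Let $\delta$ be a small absolute constant, let $p$ be a large integer, and put $T=2^p$. For $0\le j\le p$, let $\rho_j$ be the largest power of two not exceeding $(1+\min\{j,p-j\}/4)^2$. Consecutive values differ by a factor of at most two, $\rho_0=\rho_{p-1}=\rho_p=1$, and

$$\sum_j1/\rho_j\le20,\qquad \rho_j\le\min\{j+1,\ p-j+1\}^2. \tag{4}$$

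For $0\le j<p$, define

$$\gamma_j=\frac{\delta\,2^{j-p}}{100(j+1)^2},\qquad f_j=\gamma_j+\sum_{i<j}f_i .$$

Then $\sum_j f_j=\sum_j2^{p-1-j}\gamma_j\le\delta/100$. Finally, put

$$\bar\varepsilon=\frac{\delta}{3200\,p^4\,T},\qquad \eta_j=8\bar\varepsilon\rho_j2^j\quad(0\le j\le p).$$

Since $\rho_j\le p^2$, we have

$$\sum_{i\le j}\eta_i\le\frac{\gamma_j}2\quad(j<p),\qquad \eta_p+2\sum_{j<p}(f_j+\eta_j)\le\frac{\delta}{32}. \tag{5}$$

A *stage* has a *head* $\xi$, with multiplicity 1 and coefficient $\delta/8$, and two *legs* $s=0,1$. Leg $s$ has variables $y_0^s,\dots,y_{p-1}^s$, where $y_j^s$ has multiplicity $\rho_j$ and coefficient $f_j$. We write $y_p^s=\xi-s$, call $j$ the *level*, and omit $s$ when possible. The bundles of a stage have infinite capacity and are listed in Table 1.

*Table 1.* The bundles of a stage.

| Bundle | Tension |
|---|---|
| Two folds at each level $1\le j\le p$ of each leg | $\pm y_j-y_{j-1}-2^{j-1}$ |
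| A guard on each leg | $y_0-2$ |
| Rear stop | $1/2-\xi$ |
| Front stop | $\xi-T$ |

The network consists of stages $e=0,\dots,J$. In stage $e$, all the $b_v$ and $c_a$ are multiplied by $4^{-e}$. We measure the variables, tensions, and flows of that stage in the unit $4^{-e}$, so that Table 1 remains valid.

The heads of stages $e$ and $e+1$ are joined by a *link*. In the unit of stage $e$, the link has capacity $\delta/4$ and tension

$$\left(\xi_e-\tfrac{T+1}2\right)-\tfrac14\left(\xi_{e+1}-\tfrac12\right). \tag{6}$$

The factor $1/4$ only converts between units. In the unit of stage $e+1$, the capacity is $\delta$. Stage 0 has no incoming link; instead, we subtract $\delta$ from the coefficient of its head.

Each copy of a variable meets at most eight arcs. The sum $W$ of the multiplicities in a stage is $O(p^3)$.

*Ideal positions*

For $1/2\le t\le T$, the *ideal position* of a stage is given by $\xi=t$ and $y_j=Y_j(t)$, where

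$$Y_p(t)=t-s,\qquad Y_{j-1}(t)=|Y_j(t)|-2^{j-1}.$$

By induction, $|Y_j|\le2^j$. For $j<p$, the function $Y_j$ vanishes exactly when $t-s$ is an odd multiple of $2^j$.

A zero of $Y_j$ with $j\ge1$ is called a *kink* at level $j$. There is exactly one kink at each of $t=1,\dots,T-1$, and there are no others. The kink at $t$ lies in the leg with $s\equiv t \pmod 2$, so kinks alternate between the legs.

Arrange the numbers $1/2$, $(T+1)/2$, and $1,\dots,T$ in increasing order as $t_0,\dots,t_{T+1}$. Thus $t_H=(T+1)/2$, where $H=T/2+1$.

On each *piece* $[t_i,t_{i+1}]$, the ideal value of a variable $v$ is an affine function of $t$ with slope $\sigma_v=\pm1$. Along a leg, $\sigma_p=1$ and $\sigma_{j-1}=\operatorname{sgn}(Y_j)\sigma_j$, where signs are taken in the interior of the piece. The *phase* $\phi_v$ is the real number at which this affine function equals the actual value of $v$.

At level $j$, the fold whose sign is that of $Y_j$ is called *tight*, and the other is called *loose*. Their tensions are

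$$r_{\rm tight}=\sigma_{j-1}(\phi_j-\phi_{j-1}),\qquad r_{\rm loose}=r_{\rm tight}-2\operatorname{sgn}(Y_j)\,y_j. \tag{7}$$

## 4. The iterates

In this section, $0<\varepsilon\le\bar\varepsilon$. The constants in $O(\delta)$ are independent of $\delta$, $p$, $J$, and $k$.

At time $k$, give stage $e$ the *index* $i=k-1-eH$. The stage is *waiting* if $i<0$, *finished* if $i\ge T+1$, and *moving* otherwise. Put $t_i=1/2$ for $i<0$ and $t_i=T$ for $i>T+1$, and write $t^-=t_i$ and $t^+=t_{i+1}$. Phases and tight folds refer to the piece $[t^-,t^+]$ for a moving stage, to the first piece for a waiting stage, and to the last piece for a finished stage.

A symmetric vector is *in state $k$* if every stage has the following properties.

(a) Each variable is within $500\delta$ of its ideal value at $t^-$, and each free bundle has $|r_a|\le10\delta/w_a$.

(b) The free bundles are the tight folds, the rear stop if the stage is waiting, and the front stop if it is finished. There is one exception: in a leg with a kink at $t^-$, a tight fold at a level $j$ above the kink is not free if $\sigma_{j-1}=-1$.

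(c) If the stage is not waiting, its incoming link (if any) has tension greater than its capacity. All other bundles that are not free have negative tension.

Consider an iteration that starts in state $k<(J+1)H$, with a center that is in one of the states $0,\dots,k$. Define the *anchor* of a stage to be

- the rear stop, if the stage is waiting;
- the front stop, if $t^+=T$;
- the outgoing link, if $t^+=(T+1)/2$;
- the loose fold at the kink at $t^+$, otherwise.

The bound on $k$ excludes the third case for the last stage. Let $N^+$ consist of all tight folds and anchors. It contains the initial free set $N_0$. All its tensions vanish when each stage is in its ideal position at $t^+$.

For $N_0\subseteq N\subseteq N^+$, the tight folds in $N$ divide each stage into connected components. The component of the head is *anchored* if the anchor belongs to $N$. All other components are *floating*. Only moving stages have floating components.

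If the anchor is a fold, then its leg has no kink at $t^-$. All tight folds of that leg therefore belong to $N_0$.

LEMMA 2. *Let $N_0\subseteq N\subseteq N^+$. At the minimizer $\mu$ of $Q_N$:*

(i) $|r_a|\le10\delta/w_a$ *for all* $a\in N$.

(ii) $\phi_v=t^++O(\delta)$ *on an anchored component.*

(iii) *On a floating component $U$ with total multiplicity $\rho(U)$,*

$$\phi_v=t^++\frac{g(U)}{2\varepsilon\rho(U)}+O(\delta)$$

*for a number $g(U)\ge2\varepsilon\rho(U)$. If $U$ contains the head, then $\delta/2\le g(U)\le\delta$.*

*Proof.* The equations for $\mu$ separate into blocks. A block is a single stage, or two stages joined by a link that is an anchor. Work in one block, with a common unit. Let $d$ be the displacement of $\mu$ from the ideal position at $t^+$, and write $r_a=n_a^Td$ for $a\in N^+$. Then

$$2\varepsilon\rho_vd_v+\sum_{a\in N}w_ar_a\,(n_a)_v=g_v. \tag{8}$$

Here $g_v$ collects $-b_v$, the contributions of the saturated links, and the proximal term evaluated at the ideal position.

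Take $500\delta\le1$. By (a), the ideal position and the center differ by at most $2^{j+2}$ at level $j$, so the proximal term there is at most $\eta_j$ in absolute value. Apart from this term, $g_v$ equals $-f_j$ at a leg variable. At the head it equals a number $P$, which is $-\delta/8$ for a waiting stage with $e>0$, and $7\delta/8$ or $5\delta/8$ otherwise. By (5), $\|g\|_1\le\delta$ on each stage in its own unit. Hence $\|g\|_1\le5\delta$ on a block, in the unit of either stage.

Each $n_a$ has at most two nonzero entries, and they equal $\pm1$. Thus $(n_a^T\operatorname{sgn}d)(n_a^Td)\ge0$. Multiplying (8) by $\operatorname{sgn}d_v$ and summing gives $\sum_v2\varepsilon\rho_v|d_v|\le\|g\|_1$. It follows that

$$\Big\|\sum_{a\in N}w_ar_an_a\Big\|_1\le10\delta. \tag{9}$$

The vectors $n_a$, $a\in N^+$, form a square matrix. Its inverse has entries of absolute value at most one, as we see by recovering $d$ from the tensions. A stop determines the displacement of its head. The two folds at a kink determine the displacements of their two variables, with coefficients $\pm1/2$. Each remaining displacement is obtained from a neighboring one by using one further tension with coefficient $\pm1$. Together with (9), this proves (i).

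The same recovery, with (i) and (4), proves (ii). When $N=N^+$, it gives $|d_v|\le500\delta$.

On a floating component, the phases differ by $O(\delta)$, by (i), (4), and (7). Multiply (8) by $\sigma_v$ and sum over $U$. The fold terms cancel, leaving

$$2\varepsilon\sum_{v\in U}\rho_v(\phi_v-t^+)=g(U):=\sum_{v\in U}\sigma_vg_v .$$

If $U$ contains the head, then $|g(U)-P|\le\delta/32$ and $2\varepsilon\rho(U)\le\delta/32$, by (5).

Otherwise, let $j$ be the highest level in $U$. The tight fold at level $j+1$ is not free, so $\sigma_j=-1$ by (b). By (5),

$$g(U)\ \ge\ f_j-\sum_{i<j}f_i-\sum_{i\le j}\eta_i\ \ge\ \gamma_j/2\ \ge\ 2\varepsilon\rho(U).$$

This proves (iii). □

LEMMA 3. *If $\delta$ is sufficiently small, then the iteration ends with $N=N^+$, at a point in state $k+1$.*

*Proof.* We first bound the phases along the path of $\nu$, assuming that $N\subseteq N^+$ so far. We then show that no bundle outside $N^+$ reaches a breakpoint, so the inclusion persists. Finally, we determine the signs of the flows at the last point.

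*Bounds along the path*

A free bundle satisfies $|r_a|\le10\delta/w_a$ along the path. Indeed, this holds at the start or when the bundle is freed, and it holds at each subsequent $\mu$. A bundle in $N^+\setminus N$ has $r_a\le0$.

All phases are at least $t^--O(\delta)$ at the start and at each $\mu$. Hence the same bound holds along the path.

The bound on the tension of the anchor gives $\xi\le t^++O(\delta)$, and $\xi=t^++O(\delta)$ once the anchor is free. For a stop this is immediate. For a link we use (6) and the free rear stop of the next stage. For a fold at level $q$, equation (7) gives $r_{\rm loose}=r_{\rm tight}+2(\phi_q-t^+)$, and the free folds of that leg connect $\phi_q$ to $\xi$.

A tight fold that is not free has $\sigma_{j-1}=-1$. Thus every tight fold satisfies $\phi_{j-1}\le\phi_j+10\delta/w_a$. Descending the legs and using (4), we obtain

$$t^--O(\delta)\le\phi_v\le t^++O(\delta)\quad\text{for all }v. \tag{10}$$

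*Bundles outside $N^+$*

If $Y_j$ vanishes at neither $t^-$ nor $t^+$, then $|Y_j|\ge1/2$ between them. By (7) and (10), the loose fold at level $j$ has tension at most $-1+O(\delta)$. The same bound holds for the guards and for a front stop that is not an anchor.

The loose fold at a kink at $t^-$ has tension $r_{\rm tight}-2(\phi_j-t^-)$, and the tight fold at that level is free. This tension is negative at the start by (c). It is negative at each $\mu$ by Lemma 2, since $t^+-t^-\ge1/2$. Hence it stays negative. The same argument applies to the rear stop of a stage that is not waiting.

It remains to consider a link from stage $e$ to stage $e+1$ that is not an anchor. Let $i$ be the index of stage $e+1$.

If $i<0$, then $t^+\le T/2$ in stage $e$, and (6) is at most $-1/2+O(\delta)$.

If $i\ge1$, then (10) shows that (6) is at least

$$\min\{i-\tfrac12,\tfrac{T-1}2\}-\tfrac14\min\{i+\tfrac12,\,T-\tfrac12\}-O(\delta)\ \ge\ \tfrac18-O(\delta).$$

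This exceeds the capacity.

If $i=0$, each of the two stages is a single component, and (6) equals $3/8$ at the ideal positions at $t^+$. While stage $e$ floats, Lemma 2 shows that (6) at $\mu$ is at least

$$\frac38+\frac{\delta/2-\delta/4}{2\varepsilon W}-O(\delta).$$

The tension starts above the capacity, so it stays above it. Once stage $e$ is anchored, (6) is at least $3/8-O(\delta)$ along the rest of the path.

Thus $N\subseteq N^+$ throughout. At the last point $\nu=\mu$, so (10) and Lemma 2(iii) exclude floating components. Hence $N=N^+$, and (a) holds for state $k+1$.

*Signs of the final flows*

In a leg, let $S_j$ and $D_j$ be the sum and the difference of the flows in the $+$ and $-$ folds at level $j$. A fold outside $N^+$ has flow zero, and we put $D_0=0$. Stationarity with respect to $y_{j-1}$ gives

$$|S_j-D_{j-1}-f_{j-1}|\le\eta_{j-1}. \tag{11}$$

At a level without the anchor, $S_j=\operatorname{sgn}(Y_j)D_j$ is the flow in the tight fold. Working upward from level 1 and using (5), we find

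$$\frac{\gamma_{j-1}}2\ \le\ S_j\ \le\ \sum_{i<j}(f_i+\eta_i). \tag{12}$$

This holds at every level of a leg without the anchor. In a leg with the anchor, it holds up to and including the level of the anchor.

Suppose first that the anchor is not a fold. By (12), all tight folds have positive flow. By (5), the net flow leaving the head through the free stops and links is within $\delta/32$ of $P$. There are three cases.

- An anchoring front stop or outgoing link carries at least $\delta/2$. For a link, this exceeds the capacity.
- If the stage continues to wait, its rear stop carries at least $\delta/8-\delta/32>0$.
- If the stage ceases to wait, then either $e=0$ and $P=7\delta/8$, or its incoming link is free and carries at least $2\delta$ in the unit of this stage. In both cases the rear stop has negative flow.

Now suppose that the anchor is a fold at level $q$. Start from stationarity at the head and work downward with (11). This gives

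$$\sigma_jD_j\ge P-\delta/32\ge\delta/2\quad\text{for }q\le j\le p.$$

For $j>q$, the flow $S_j$ therefore has the sign of $\sigma_{j-1}$. This slope is the same on the next piece.

At level $q$, the value $|Y_q|$ decreases to zero on the current piece, so the anchor is the fold with sign $\sigma_q$. Its flow $(S_q+\sigma_qD_q)/2$ is positive. The flow $(S_q-\sigma_qD_q)/2$ of the other fold is negative, by (12). On the next piece, the anchor becomes the tight fold at level $q$, and the other tight folds are unchanged.

These are the signs required by (b) and (c) in state $k+1$. □

*The starting point and the solution*

When $N$ consists of all tight folds and one stop in each stage, system (8) is nonsingular even for $\varepsilon=0$. The estimates in (a) and (12) still hold for its solution. We use this observation twice.

First, take all stages to be waiting, with $P=-\delta/8$ in stage 0 as well. The solution, which we call $\lambda_0$, is in state 0. The gradient of $F$ at $\lambda_0$ is $\mp\delta$ at the two copies of the head of stage 0, and it vanishes elsewhere.

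Second, take all stages to be finished and all links saturated. The solution $\lambda^*$ is within $O(\delta)$ of the ideal position at $T$, where $Y_j=2^j-s$. The $+$ folds have flows at least $\gamma_{j-1}/2$, and the front stops have flows at least $\delta/2$. The link tensions exceed their capacities, and all other tensions are negative. Hence $\nabla F(\lambda^*)=0$, and $x(\lambda^*)$ is feasible in (1).

## 5. The growth condition

We now fix $\delta$ small enough for Section 4. The letter $C$ denotes absolute constants, which may change from line to line.

Let $r^*=r(\lambda^*)$. Since $\nabla F(\lambda^*)=0$, the gap is a sum over the arcs:

$$\Delta(\lambda)=\sum_aE_a,\qquad E_a=\psi_a(r_a)-\psi_a(r_a^*)-\psi_a'(r_a^*)(r_a-r_a^*)\ge0. \tag{13}$$

For an arc with bounds $0$ and $\infty$, we have $\psi(r)=r_+^2/2$. Direct calculation gives

$$r_+\le r^*_++\sqrt{2E},\qquad\text{and}\qquad E\ge\tfrac12\min\{|r-r^*|^2,\ r^*|r-r^*|\}\ \text{ if } r^*>0. \tag{14}$$

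Moreover, $E\ge r^*|r|$ when $r<0<r^*$.

LEMMA 4. *Every $\lambda$, symmetric or not, satisfies* $\|\lambda-\lambda^*\|^2\le CT\,\Delta(\lambda)$.

*Proof.* Discard the link terms in (13). By scaling, it is enough to treat one stage with unit 1.

Fix an integer $i$. For each variable $v$, let $v$ now denote the component of $\lambda$ at $(v,+,i)$, and let $v'$ denote minus the component at $(v,-,i)$. Let $\Gamma$ be the sum of $w_aE_a$ over the two arcs with index $i$ (modulo $w_a$) in each bundle of the stage. It suffices to prove

$$\sum_v\rho_v\left[(v-v^*)^2+(v'-v^*)^2\right]\le CT\,\Gamma, \tag{15}$$

since averaging (15) over $i$ modulo $\max_j\rho_j$ gives the claim.

The two arcs of a $-$ fold have tensions $-y_j-y'_{j-1}-2^{j-1}$ and $-y'_j-y_{j-1}-2^{j-1}$. Every other bundle has one arc involving only unprimed variables and one involving only primed variables. By symmetry, we need only estimate the unprimed terms of (15).

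By (4), (14), and the Cauchy–Schwarz inequality, the positive parts of all these tensions sum to at most $V=C(1+\sqrt\Gamma)$. Applying (14) to the front stop gives

$$|\xi-\xi^*|\le C(\Gamma+\sqrt\Gamma). \tag{16}$$

Add the tensions of the guard and of the $+$ folds up to level $j$. Separately, add those of the $+$ folds above level $j$. We obtain

$$2^j-s-(T-\xi)-V\ \le\ y_j\ \le\ 2^j+1+V .$$

For $j\ge1$, the $-$ fold and the upper bound on $y'_{j-1}$ give $y_j\ge-2^j-1-2V$. Also $y_0\ge y_1-1-V$. Since $y_j^*=2^j+O(1)$, it follows that

$$|y_j-y_j^*|\le\min\{2^{j+1},\,|\xi-\xi^*|\}+CV\qquad(0\le j\le p). \tag{17}$$

If $\Gamma\ge1$, then (16) and (17) give $(y_j-y_j^*)^2\le C2^j\Gamma$. By (4), $\sum_j\rho_j2^j\le CT$, which proves (15).

If $\Gamma<1$, then (17) shows that every tension differs from its optimal value by at most $C$. By (14), the $+$ fold at level $j+1$ then satisfies

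$$w_aE_a\ \ge\ w_ar_a^*(r_a-r_a^*)^2/C\ \ge\ \gamma_j(r_a-r_a^*)^2/(2C).$$

Sum the changes in tension from the head down to level $j$. By (16) and the Cauchy–Schwarz inequality,

$$(y_j-y_j^*)^2\le C\,\Gamma\Big(1+\sum_{q=j}^{p-1}\frac1{\gamma_q}\Big)\le C\,\Gamma\,T\,(j+1)^22^{-j}.$$

Since $\rho_j\le(j+1)^2$, this again proves (15). □

*Proof of Theorem 2.* By Lemma 4, we can choose a power of two $T=\Theta(\kappa)$ for which (2) holds with $\alpha=16/\kappa$. Take $J=\lfloor K/H\rfloor$. The degree bound and the number of nodes follow from Section 3.

For a large enough constant in (iii), we have $\varepsilon_k\le\bar\varepsilon$. By Lemma 3, a run from $\lambda_0$ is then in state $k$ after $k$ iterations, for all $k\le K$.

By convexity, $\Delta(\lambda_0)\le\nabla F(\lambda_0)^T(\lambda_0-\lambda^*)\le2\delta T$.

At time $k$, stage $e=\lfloor k/H\rfloor$ has index at most $H-2$. In the unit $4^{-e}$, each of the two arcs of its front stop has $r\le-T/2$ and $r^*\ge\delta/2$. By (13),

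$$\Delta(\lambda_k)\ \ge\ \tfrac12\,\delta T\,16^{-e}\ \ge\ \tfrac14\,16^{-k/H}\Delta(\lambda_0).$$

Since $H=\Theta(\kappa)$, this is the inequality in (iii). Replacing $c$ by $c+A^T\lambda_0$ moves the starting point to zero. □

## 6. Variants and conjugate gradient starts

*Null space steps*

The implementation in [7] begins each iteration by adjusting the multipliers of nodes that meet no free arc. The adjustment increases $L$ and leaves $x(\lambda)$ unchanged. Theorem 2 remains valid with these steps, provided that the copies of each variable are treated consecutively and by the same rule.

Under this proviso, symmetry is preserved. By (b), a variable that meets no free bundle is some $y_j$ with $j<p$ and $\sigma_j=-1$. Since $f_j>0$, the step decreases $y_j$ and so increases its phase. It changes no free bundle, stop, or link, and no fold at the kink at $t^-$. Thus the lower bound on the phases and the conditions on the tensions used in Lemmas 2 and 3 still hold when the subiterations begin.

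*Quick steps*

The quick step of [7] ends an iteration as soon as $G(\mu)<G(\lambda_k)$. If $N\ne N^+$, there is a floating component, and Lemma 2 shows that $\|\mu\|\to\infty$ as $\varepsilon\to0$. By Lemma 4, $G(\mu)\to\infty$ as well, while $G(\lambda_k)$ stays bounded. Hence Theorem 2 also holds with quick steps, if the $\varepsilon_k$ lie below a smaller threshold that depends on $\kappa$ and $K$.

*Conjugate gradient starts*

The fastest method in [7] performs $0.3m$ unpreconditioned conjugate gradient iterations before switching to the active set algorithm, where $m$ is the number of nodes. Each conjugate gradient iterate lies in the span of the earlier gradients.

THEOREM 3. *There is an absolute constant $C$ such that, for every $\kappa\ge C$, some feasible problem (1) with $m$ nodes satisfies (i) and (ii) of Theorem 2 and has the following property. Let $\hat\lambda$ be obtained from zero by at most $0.3m$ steps, with each iterate in the span of the gradients of $L$ at the earlier iterates, and suppose that $L(\hat\lambda)\ge L(0)$. Then every run from $\hat\lambda$ with all $\varepsilon_k\le1/(C\kappa\log^4\kappa)$ satisfies*

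$$\Delta(\lambda_k)\ge\Delta(0)/64>0\quad\text{for }k\le\kappa/(C\log^3\kappa).$$

*Proof.* Take $J=1$, and replace the legs of stage 0 by a chain $\zeta_1=\xi_0,\zeta_2,\dots,\zeta_\ell$ of variables of multiplicity one, where $\ell=2W$. Consecutive variables are joined by bundles with tension $\zeta_{i+1}-\zeta_i$ and bounds $\pm\infty$. These bundles are always free. Keep the two stops and the link. The only nonzero coefficient in stage 0 is now $-\delta$, at $\zeta_\ell$.

The starting point has every $\zeta_i=T/2$, with stage 1 as in $\lambda_0$. As before, we translate this point to zero.

At the solution, $\zeta_i=T+3\delta/4+(i-1)\delta$, and stage 1 is as before. Convexity gives $\Delta(0)\le2\delta T$ for large $p$. By (14), the two stops give $(\xi_0-\xi_0^*)^2\le CT\Delta$ at each copy of $\xi_0$. The deviation of each $\zeta_i$ differs from that of $\xi_0$ by at most $\sqrt{2\ell\Delta}$. Together with (15) for stage 1, this gives $\|\lambda-\lambda^*\|^2\le C\ell T\Delta$. We may therefore take $T\le\kappa$ with $T=\Omega(\kappa/\log^3\kappa)$.

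The initial gradient is supported at $\zeta_\ell$. By induction, the point reached after $j<\ell$ steps is symmetric and differs from the start only in the last $j$ chain variables. Since $0.3m=0.3(6W+1)<\ell$, neither $\xi_0$ nor stage 1 has moved at $\hat\lambda$.

By (3) and the growth bound, all iterates and centers of the run lie within $CT\sqrt\ell$ of $\lambda^*$. So does any constant chain position between $T/2$ and $T$. At these points the proximal terms on the chain have total absolute value $O(\bar\varepsilon\ell T)=O(1/p)$, which is at most $\delta/32$ for large $p$. The proof of Lemma 2(i) therefore applies.

Stage 1 follows Lemmas 2 and 3, provided that the link is saturated at the end of the first iteration and remains so. We check this directly.

In the first iteration, the chain floats and $\xi_0$ increases until the link is freed. After that, $\xi_0=(T+1)/2+O(\delta)$. The link ends with flow at least $31\delta/32$, which exceeds its capacity and makes the flow in the rear stop of stage 1 negative.

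In the second iteration, while the chain floats, summing (8) over the chain shows that at $\mu$,

$$\xi_0-T\ \ge\ \frac{23}{64}\cdot\frac{\delta}{2\varepsilon W}-O(\ell).$$

By Lemma 2, the displacement of $\xi_1$ at $\mu$ is at most $\frac14\cdot\frac{\delta}{2\varepsilon W}+O(\delta)$ in the same unit. Since $\bar\varepsilon W\ell\to0$ as $p\to\infty$, the link stays saturated until the front stop of stage 0 is freed. From then on $\xi_0=T+O(\delta)$, and that stop ends each iteration with positive flow. The link remains saturated.

Thus stage 1 has index $k-1$ after $k\le T/2$ iterations. Its front stop contributes at least $\delta T/32\ge\Delta(0)/64$ to the gap. □

We do not know whether the logarithmic factors in Theorem 3 and in the Corollary can be removed.
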